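# Global Low Rank Image Alignment in Polynomial Time for Worst-Case Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**
Low rank methods align a batch of images by transforming them until they fit a small unknown dictionary. The solvers in use linearize the transformations, and their guarantees are local. We show that the problem can be solved globally without assuming that the dictionary is random, generic or incoherent. Let $r$ be the dimension of the span of the dictionary, and let $s$ be the least dimension to which this span grows under repeated application of one misalignment. For images with independent nondegenerate coefficients, we give an algorithm that needs no initialization and recovers every transformation exactly. Its running time and batch size are polynomial when $s\ge r^{1+\varepsilon}$ and quasi-polynomial when $s\ge(1+\varepsilon)r$. Under a local form of this condition, it tolerates adversarial gross errors and small dense noise. We also treat finite groups with elements of small order, and continuous groups. In contrast, for $s=r+1$ the alignment is still unique, but finding it is as hard as learning with errors.

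**Keywords** Image alignment · Dictionary learning · Exact recovery · Symmetric tensor · Learning with errors

## 1 Introduction

Aligned images of one object tend to span a space of small dimension. This observation underlies RASL [15] and its matrix and tensor successors [11, 16, 22]. In the tensor dictionary learning model of Yu and Bai [21], it takes the form

$$\mathcal Y\circ\Gamma=\mathcal L\times_1D_1\times_2D_2\times_3D_3+\mathcal E. \tag{1}$$

Here the frontal slices of $\mathcal Y$ are the images, $\Gamma$ lists one unknown transformation per image, $\mathcal E$ is sparse, and $D_3$ has $r$ columns. Up to errors, each aligned image is thus a combination of the $r$ unknown atoms $D_1L^{(i)}D_2^\top$. The basic question is whether the true $\Gamma$ can be computed. The closest guarantees are of two kinds.

**Linearization based methods:** The algorithms in [11, 15, 16, 21, 22] replace $\mathcal Y\circ\Gamma$ by its first order expansion at the current estimate. The convergence theorem of [21] concerns Karush–Kuhn–Tucker points of one such subproblem. Wright et al. [20] proved exact recovery for a version of the subproblem in which a random subspace replaces the Jacobians, and Li et al. [14] analyzed a linearized model with a rank constraint. These results do not cover misalignments that are too large to linearize.

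**Statistical methods:** Frey and Jojic [9] treat the transformations as hidden variables from a finite set and apply expectation maximization, without a global guarantee. For cyclic shifts of signals of length $N$, Landa and Shkolnisky [13] estimate the subspace consistently in polynomial time from fourth moments. They allow Gaussian noise of any level. They require Gaussian coefficients, $r<\sqrt N$ and a technical condition on the covariance, and they do not treat gross errors.

For an arbitrary dictionary and $M$ admissible transformations, one can try all transformations of $r$ images, at a cost of about $M^r$. We show that this exponential cost is avoidable. The relevant parameter is the *spread* $s$ of the dictionary: the least dimension of a subspace that contains the atoms and is invariant under some misalignment. Without errors or noise, our results are as follows.

| Spread | Alignment problem |
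|---|---|
| $s=r$ | not identifiable in general |
| $s=r+1$ | identifiable from $2r$ images, but as hard as learning with errors |
| $s\ge(1+\varepsilon)r$ | solvable in quasi-polynomial time |
| $s\ge r^{1+\varepsilon}$, $s>r$ | solvable in polynomial time |

Our contributions are the following.

(i) We give a global algorithm whose cost and batch size are polynomial in the problem dimensions and in $M^\omega$, where $\omega=\log s/\log(s/r)$. To our knowledge, this is the first polynomial time guarantee of exact alignment for worst-case dictionaries of growing rank.

(ii) We prove that the algorithm remains exact under adversarial gross errors and small dense noise. For translations of suitably textured images, a fraction of order $1/s$ of the pixels may be corrupted. This order is optimal under our hypotheses.

(iii) We extend the method to finite groups with elements of small order, and to continuous groups such as the affine group.

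(iv) We reduce learning with errors (LWE) to alignment under translations. Hence uniqueness of the alignment does not suffice for efficient recovery, unless LWE is easy.

Several ingredients come from earlier work. Fitting a polynomial to a union of subspaces and differentiating it is the idea of generalized PCA [19], where the degree is the number of subspaces. Interpolating through all candidates, right and wrong, is Sudan's list decoding idea [18]. Dimension counts that yield vanishing polynomials of low degree were used for mixture models by Diakonikolas and Kane [8]. Our problem also resembles robust subspace recovery with inlier fraction $1/M$; see [12] for a recent discussion. However, Hardt and Moitra [10] need outliers in general position, and the tensor lifting of Bhaskara et al. [4] needs randomly perturbed outliers. Our outliers lie on transformed copies of the subspace, which may share a hyperplane with it. We therefore extract only a linear equation from the polynomial. The main new step uses the group action to turn that equation into a test that detects a prescribed misalignment.

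Section 2 collects facts on symmetric tensors. Section 3 states the model and the results. Section 4 presents and analyzes the algorithm. Section 5 discusses sharpness and limitations, and Sect. 6 concludes. The remaining proofs are in the appendices.

## 2 Preliminary Knowledge on Symmetric Tensors

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. A *form* is a homogeneous polynomial. For a scalar or vector valued form $H$ on $\mathbb R^r$, let $\|H\|_\infty=\max_{\|c\|\le1}\|H(c)\|$. The costs of our algorithms count exact arithmetic operations and comparisons.

### 2.1 Contractions

The symmetric tensors of order $m$ on $\mathbb R^s$ form a space of dimension $\binom{s+m-1}{m}$. For such a tensor $\mathcal F$, let $\mathcal F[y_1,\dots,y_i]$ be the tensor of order $m-i$ obtained by contracting $i$ modes with $y_1,\dots,y_i$. We abbreviate $i$ copies of $y$ by $y^i$. The Cauchy–Schwarz inequality gives $\|\mathcal F[y]\|_F\le\|\mathcal F\|_F\|y\|$.

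**Definition 1** *(Contraction matrix)* If $0\le i<m$ and $\mathcal F[y^i]\ne0$, then $Q(y,i)$ is the matrix of the linear map
$$v\mapsto \mathcal F[y^i,v]\,/\,\|\mathcal F[y^i]\|_F .$$
It has $s$ columns and Frobenius norm one.

**Lemma 1** [2] *If $\Lambda$ is a symmetric multilinear form on a real Euclidean space, then the maximum of $|\Lambda(c_1,\dots,c_i)|$ over unit vectors is attained with $c_1=\dots=c_i$.*

By taking inner products, the same holds when $\Lambda$ has values in a Euclidean space.

### 2.2 A Dimension Count

Given integers $s>r\ge1$ and $M\ge2$, put
$$R_j=\binom{s+j-1}{j}\Big/\binom{r+j-1}{j}=\prod_{i=0}^{j-1}\frac{s+i}{r+i}.$$
This sequence increases from $R_0=1$ to infinity. Throughout the paper,
$$m=\min\{j:R_j>2M\},\qquad d=\binom{r+m-1}{m},\qquad \omega=\frac{\log s}{\log(s/r)}. \tag{2}$$

**Lemma 2** *We have $d\le r(2M)^{\omega-1}$ and $m<\binom{s+m-1}{m}\le s(2M)^\omega$.*

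*Proof* For $i\ge0$, the function $x/(x+i)$ is nondecreasing in $x>0$. Since $\log r=(\omega-1)\log(s/r)$,
$$\int_1^r\frac{dx}{x+i}\le\frac{r}{r+i}\log r=(\omega-1)\frac r{r+i}\log\frac sr\le(\omega-1)\int_r^s\frac{dx}{x+i}.$$
Summing over $0\le i<m$ gives $d\le R_m^{\omega-1}$. Minimality of $m$ gives $R_m\le2Ms/r$. The two upper bounds follow from $(s/r)^{\omega-1}=r$ and $\binom{s+m-1}{m}=R_md$. Finally, $\binom{s+m-1}{m}\ge m+1$ because $s\ge2$. □

## 3 Global Recovery for Image Alignment

In this section, we first state the model and the main theorem. We then give two extensions and a hardness result.

### 3.1 Alignment Model

Let a group $G$ act linearly on a real vector space $\mathbb V$ of images, with $(Y\circ\sigma)\circ\tau=Y\circ(\sigma\tau)$. Let $\mathbb T\subseteq G$ be a known set of $M\ge2$ admissible transformations. The set of *misalignments* is
$$\mathbb B=\{\tau^{-1}\sigma:\ \tau,\sigma\in\mathbb T,\ \tau\ne\sigma\}.$$
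The dictionary is an arbitrary unknown injective linear map $D:\mathbb R^r\to\mathbb V$, with range $U$. We observe images $Y_1,\dots,Y_n$ such that
$$Y_k\circ\tau_k=Dc_k+E_k+Z_k,\qquad \tau_1=\mathrm{id},\quad \tau_2,\dots,\tau_n\in\mathbb T. \tag{3}$$
Here $E_k$ is a gross error and $Z_k$ is dense noise. The condition $\tau_1=\mathrm{id}$ fixes the frame of reference. In model (1), $c_k$ is the $k$th row of $D_3$.

**Assumption 1** (a) The tuples $(c_k,\tau_k,E_k,Z_k)$, $k\in[n]$, are independent, and $\|c_k\|\le1$.

(b) There are $\gamma\in(0,1]$ and $\eta>0$ such that every scalar form $h$ of degree $j\in[m]$ satisfies
$$\Pr\big(|h(c_k)|<\gamma^j\|h\|_\infty\big)\le\eta,\qquad k\in[n].$$

The distributions are unknown and may vary with $k$. An adversary who knows $D$ and $c_k$ may choose $\tau_k$, $E_k$ and $Z_k$.

**Remark 1** The Brudnyi–Ganzburg inequality [5] states that $\sup_\Omega|h|\le(4r|\Omega|/|\Omega'|)^j\sup_{\Omega'}|h|$ for a polynomial $h$ of degree $j$, a convex body $\Omega\subset\mathbb R^r$ and a subset $\Omega'$ of positive measure. Hence, if the density of $c_k$ is at most $C$ times the uniform density on the ball, then (b) holds with $\gamma=\eta/(4rC)$.

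**Remark 2** Suppose only that $\Pr(h(c_k)=0)<\eta$ for all nonzero forms of degree at most $m$. Then (b) holds for some $\gamma>0$. Otherwise, a subsequence of normalized counterexamples would converge to a nonzero form that vanishes with probability at least $\eta$. Without dense noise, our algorithm does not use $\gamma$. In that case $\eta$ can be taken arbitrarily small whenever the $c_k$ have densities.

**Definition 2** *(Spread)* The spread of the dictionary is
$$\operatorname{spr}(U)=\min_{b\in\mathbb B}\ \dim\big(U+U\circ b+U\circ b^2+\cdots\big).$$

If $\operatorname{spr}(U)=r$, then $U\circ b=U$ for some $b\in\mathbb B$, and the rank cannot detect this misalignment.

### 3.2 Exact Recovery with Errors and Noise

To avoid gross errors, we look at a few pixels at a time. Fix integers $s>r$ and $L\ge1$.

**Definition 3** *(Probe)* A probe for $b\in\mathbb B$ is a linear map $\Phi:\mathbb V\to\mathbb R^s$. Let $W_j\in\mathbb R^{s\times r}$ be the matrix of $c\mapsto\Phi(Dc\circ b^j)$. For $\mu>0$, the probe is *$\mu$-full* if
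$$\frac1{L+1}\sum_{j=0}^LW_jW_j^\top\succeq\mu^2I_s .$$
It is *full* if this holds for some $\mu>0$, that is, if $\Phi$ maps $\sum_{j=0}^LU\circ b^j$ onto $\mathbb R^s$. Image $k$ *spoils* the probe if $\Phi(E_k\circ b^j)\ne0$ for some $0\le j\le L$.

The algorithm is given $P$ probes for each $b\in\mathbb B$. It is not told which of them are full or spoiled.

**Theorem 1** *Let Assumption 1 hold and let $n\ge4d+1$. Suppose that, for some $\theta,\mu>0$ and every $b\in\mathbb B$:*

*(a) at least $\theta P$ of the probes for $b$ are $\mu$-full;*

*(b) each image spoils fewer than $\theta P/8$ of them;*

*(c) $\|\Phi(Z_k\circ b^j)\|\le\nu$ for each of them, all $k$ and $0\le j\le L$, where*
$$0\le\nu<\frac{\mu\,\gamma^{2m+2L+1}}{26\cdot9^L\,md^2\sqrt r}. \tag{4}$$

*Then Algorithm 2 returns $\tau_2,\dots,\tau_n$ exactly, with probability at least $1-12M^3PLmdn\,\eta$. It uses*
$$O\big(M^2P\,[\,s^3(2M)^{3\omega}+s^2(nM+L)\,]\big)$$
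*operations and $O(M^2P(nM+L))$ evaluations of probes on transformed images.*

The proof is given in Sect. 4. By Lemma 2, a batch of at least $4r(2M)^{\omega-1}+1$ images is large enough. Without errors and noise, the only condition on the dictionary is its spread.

**Corollary 1** *Let $\mathbb V=\mathbb R^N$ and $E_k=Z_k=0$. Let Assumption 1(a) hold, and let the $c_k$ have densities. If $\operatorname{spr}(U)\ge s>r$ and $n\ge4r(2M)^{\omega-1}+1$, then all $\tau_k$ can be recovered almost surely in $\operatorname{poly}(n,N,M^\omega)$ operations. Moreover,*
$$\omega\le1+\frac1\varepsilon\ \text{ if }s\ge r^{1+\varepsilon},\qquad \omega\le1+\frac{\log r}{\log(1+\varepsilon)}\ \text{ if }s\ge(1+\varepsilon)r.$$

*Proof* Put $U_j=U+\dots+U\circ b^j$. If $U_{j+1}=U_j$, then $U_j$ is invariant under $b$ and the sequence is constant from there on. Hence $\dim U_{s-r}\ge s$. A Gaussian $s\times N$ matrix is therefore almost surely a full probe with $L=s-r$. Apply Theorem 1 with $P=\theta=1$ and $\nu=0$, and use Remark 2. The bounds on $\omega$ follow from (2). □

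**Example 1** Consider all cyclic shifts of signals of prime length $N$. Every nonzero shift generates the group, so $\operatorname{spr}(U)$ is the number of frequencies at which some atom has a nonzero Fourier coefficient. For $r\ge2$, Corollary 1 gives polynomial time for *every* dictionary with at least $r^{1+\varepsilon}$ such frequencies. Ranks up to $N^{1/(1+\varepsilon)}$ are allowed, compared with $r<\sqrt N$ in [13]. The atoms may be sparse, nearly parallel, or shifted copies of each other.

**Example 2** Let $\mathbb T$ be any set of shifts of a periodic grid with $N$ pixels. Take $L=s-1$ and one probe for each pixel $z$:
$$\Phi_{b,z}(Y)=\big(Y(z),Y(z+b),\dots,Y(z+(s-1)b)\big).$$
This probe is full as soon as one image $X\in U$ has a nonsingular Hankel matrix $[X(z+(i+j)b)]_{0\le i,j<s}$. A corrupted pixel spoils at most $2s-1$ probes for $b$. Thus Theorem 1 allows $\theta N/(16s)$ corrupted pixels per image, with arbitrary positions and values.

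If $b$ has order at least $s$, the Hankel determinant is a nonzero polynomial in $X$, as the indicator of $z+(s-1)b$ shows. When this holds for all $b\in\mathbb B$, one generic atom gives $\theta=1$, whatever the other atoms are. For Euclidean or affine maps of images defined on the plane, the analogous probe samples the points $z,b(z),\dots,b^{s-1}(z)$.

**Remark 3** Once $\Gamma$ is known, (1) contains no transformations. Robust PCA [7] or its tensor versions can then separate the low rank part from $\mathcal E$ under their usual hypotheses.

### 3.3 Finite and Continuous Groups

A misalignment of order two forces $\operatorname{spr}(U)\le2r$, so Corollary 1 gives only quasi-polynomial time for the full shift group of a grid of even size. The next theorem restores polynomial time, and the one after it removes the finiteness of $\mathbb T$.

In both theorems, $\mathbb V=\mathbb R^N$, $\mathbb T=G$ and $E_k=Z_k=0$. The $\tau_k$ are arbitrary but nonrandom, and the $c_k$ are independent with densities on the unit ball. The proofs are in Appendices A and B.

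**Theorem 2** *Let $G$ be finite, $r\ge2$ and $0<\varepsilon\le1$. Suppose that every subgroup $K$ satisfies*
$$\dim\sum_{g\in K}U\circ g\ \ge\ r\min\{|K|,r\}^{\varepsilon}. \tag{5}$$
*If $n\ge(r|G|)^{C/\varepsilon}$, where $C$ is an absolute constant, then all $\tau_k$ can be recovered almost surely in $\operatorname{poly}(n,N)$ operations.*

For the shifts of any periodic grid, the left side of (5) equals $\min\{r|K|,N\}$ for generic $U$. To see this, take atoms that are single pixels in as many cosets of $K$ as possible. So (5) holds generically whenever $r^{1+\varepsilon}\le N$.

**Theorem 3** *Let $G$ be identified with a fixed semialgebraic subset of $\mathbb R^p$. Suppose that it acts by known matrices whose entries are polynomials of degree at most $\delta$ in $g$, where $\delta\ge1$. Let $s>r+p$ and $\ell\ge2$, and suppose that*
$$\dim(U\circ g_1+\dots+U\circ g_\ell)\ge s+\ell p \tag{6}$$
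*for all distinct $g_1,\dots,g_\ell\in G$. Let $n\ge(s\delta)^{C\omega}$, where $C$ depends only on $p$. Then, almost surely, $\operatorname{poly}(n,N)$ operations yield $\sigma_k\in G$ such that all $\sigma_k^{-1}\tau_k$ have finite order less than $\ell$. In particular, $\sigma_k=\tau_k$ if $\ell=2$ or if $G$ is torsion free.*

Such actions include subpixel shifts of trigonometric polynomials, rotations of spherical harmonics, and affine maps of polynomial images.

### 3.4 Hardness at the Threshold of Identifiability

An LWE sample with secret $w\in\mathbb Z^\lambda$ and modulus $q$ is a pair
$$(v,u),\qquad u=\langle w,v\rangle+e \bmod q .$$
Here $v$ is uniform on $\{0,\dots,q-1\}^\lambda$, and $e$ is drawn independently from an error distribution $\chi$.

**Assumption 2** There are distributions $\chi=\chi_\lambda$ on $\mathbb Z\cap[-\lambda,\lambda]$ with the following property. For polynomially bounded $n$ and polynomially bounded primes $q\ge\lambda^2$, no randomized polynomial time algorithm finds $w\sim\chi^\lambda$ from $n$ independent samples with inverse polynomial probability.

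This is the standard LWE assumption with a short secret. For a rounded and truncated Gaussian $\chi$, it follows from the quantum worst-case hardness of approximating lattice problems within polynomial factors [1, 17]. Related assumptions give hardness for Gaussian mixtures [6].

**Theorem 4** *Let $E_k=Z_k=0$ and let Assumption 1 hold.*

*(i) Suppose that $\operatorname{spr}(U)\ge r+1$ and $n\ge2r$. With probability at least $1-2nM^4\eta$, the true alignment is the only choice of $\sigma_1=\mathrm{id}$ and $\sigma_2,\dots,\sigma_n\in\mathbb T$ for which the images $Y_k\circ\sigma_k$ span a space of dimension at most $r$.*

*(ii) Let Assumption 2 hold, and fix any $C\ge1$. Consider the instances with integer data in which $G=\mathbb Z^2$ acts by translations, $\mathbb T$ is a rectangle, $\operatorname{spr}(U)=s=r+1$, $n\ge(rM)^C$ and $\eta\le n^{-C}$. No randomized polynomial time algorithm recovers the alignment with probability at least $1/2$ on all of them.*

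The proof is in Appendix C.

## 4 Alignment Procedure

In this section, we first learn linear tests from the misaligned batch and then align each image by a vote. We call the tests *checks*, by analogy with the parity checks of a code.

### 4.1 Learning One Check

We do not know which transform of a training image is aligned. However, a form that vanishes on all its transforms vanishes on the aligned one. With enough training images, the form vanishes on $\Phi U$, and one of its contractions gives a linear equation for $\Phi U$. If the probe is full, this equation fails somewhere in the sequence $U,U\circ b,\dots,U\circ b^L$. Moving it back from its first failure gives an equation that holds on $U$ and fails on $U\circ b$.

To allow for noise, define
$$\kappa=d\gamma^{-m},\qquad t_j=13m\kappa^2(3/\gamma)^{2j}\nu,\quad 0\le j\le L .$$
Then $t_j\ge\nu$, all thresholds are zero when $\nu=0$, and (4) is equivalent to
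$$2t_L<\gamma\mu/\sqrt r. \tag{7}$$

**Algorithm 1** Learning a check

**Require:** A set $A\subseteq\{2,\dots,n\}$ of size $2d$, a misalignment $b$ and a probe $\Phi$.

***Step* 1**. Form the *pool* $\{\Phi(Y_l\circ\sigma):l\in A,\ \sigma\in\mathbb T\}$. By Gaussian elimination, find a symmetric tensor $\mathcal F\ne0$ of order $m$ with $\mathcal F[y^m]=0$ for all $y$ in the pool.

***Step* 2**. The *candidates* are the matrices $Q(y,i)$ with $y$ in the pool, $0\le i<m$ and $\mathcal F[y^i]\ne0$. Choose a candidate $Q$ that minimizes $\|Q\Phi Y_1\|$.

***Step* 3**. Let $j$ be the least index in $\{0,\dots,L-1\}$ with $\|Q\Phi(Y_1\circ b^{j+1})\|>t_{j+1}$. If there is none, set $j=0$.

**Ensure:** The check that accepts an image $Y$ if and only if $\|Q\Phi(Y\circ b^j)\|\le3t_j/\gamma$.

Step 1 imposes at most $2dM<\binom{s+m-1}{m}$ homogeneous linear equations, so $\mathcal F$ exists. The choice $i=0$ always gives a candidate in Step 2.

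### 4.2 Alignment by Voting

**Algorithm 2** Global alignment

**Require:** The images, the set $\mathbb T$, the probes and the parameters $r,s,L,\gamma,\nu$.

***Step* 1**. Fix disjoint sets $A_1,A_2\subseteq\{2,\dots,n\}$ of size $2d$.

***Step* 2**. Run Algorithm 1 for both sets, every $b\in\mathbb B$ and every probe for $b$.

***Step* 3**. For each $k\ge2$, take $A\in\{A_1,A_2\}$ with $k\notin A$. Let $N_k(\sigma,b)$ be the number of checks for $(A,b)$ that reject $Y_k\circ\sigma$.

**Ensure:** $\hat\tau_k\in\arg\min_{\sigma\in\mathbb T}\max_{b\in\mathbb B}N_k(\sigma,b)$ for $k=2,\dots,n$.

### 4.3 Computational Complexity Analysis

Let $\Delta=\binom{s+m-1}{m}$, and store symmetric tensors by their distinct entries. Step 1 of Algorithm 1 costs $O(\Delta^3)$. One contraction costs $O(s\Delta)$, and Step 2 needs $O(m\Delta)$ of them. Since $\Delta\ge m(s-1)+1$, this is also $O(\Delta^3)$. Once the $s\times s$ matrix $Q^\top Q$ has been formed, each test costs $O(s^2)$.

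Algorithm 2 makes at most $2M^2P$ calls, and each call leads to $O(nM+L)$ tests and probe evaluations. Together with $\Delta\le s(2M)^\omega$, this gives the costs stated in Theorem 1.

### 4.4 Recovery Analysis

We prepare the proof with three lemmas. The first shows that the unspoiled training images control all forms of degree at most $m$, even though the errors may depend on the coefficients.

**Lemma 3** *Fix $A$, $b$ and $\Phi$. Outside an event of probability at most $2d\eta$, the following holds. If at least $d$ images in $A$ do not spoil $\Phi$, and $I$ consists of the first $d$ of them, then*
$$\|H\|_\infty\le\kappa\max_{l\in I}\|H(c_l)\| \tag{8}$$
*for every vector valued form $H$ of degree at most $m$.*

*Proof* For $l\in A$, take the first $d-1$ images in $A\setminus\{l\}$ that do not spoil $\Phi$, or all of them if there are fewer. The forms of degree $m$ have dimension $d$. We can therefore choose, by a fixed rule, such a form $h_l$ with $\|h_l\|_\infty=1$ that vanishes at the coefficients of these images. This form is independent of $c_l$. Outside an event of probability at most $2d\eta$, we thus have $|h_l(c_l)|\ge\gamma^m$ for all $l\in A$.

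For $l\in I$, the form $h_l$ vanishes at $c_{l'}$ for all $l'\in I\setminus\{l\}$. So these $d$ forms are a basis, and every scalar form $h$ of degree $m$ satisfies
$$h=\sum_{l\in I}\frac{h(c_l)}{h_l(c_l)}\,h_l .$$
This proves (8) for $h$.

Now let $H$ have degree $i\le m$. Choose unit vectors $c^\star$ and $e$ with $\langle e,H(c^\star)\rangle=\|H\|_\infty$, and apply the scalar case to $h(c)=\langle e,H(c)\rangle\langle c^\star,c\rangle^{m-i}$. □

The next lemma is deterministic. It makes no assumption on the conditioning of the dictionary or on the other points in the pool.

**Lemma 4** *Let $c_l$, $l\in I$, lie in the unit ball and satisfy (8) with $\kappa\ge1$. Let $W\in\mathbb R^{s\times r}$ and $y_l=Wc_l+z_l$, where $\|z_l\|\le\nu$. If $\mathcal F\ne0$ and $\mathcal F[y_l^m]=0$ for all $l\in I$, then some contraction matrix $Q=Q(y_l,i)$ with $l\in I$ satisfies*
$$\|QW\|\le12m\kappa^2\nu .$$

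*Proof* There are finitely many such matrices, so the case $\nu=0$ follows by letting $\nu\downarrow0$. Assume $\nu>0$, and put
$$t=4m\kappa\nu,\qquad a_i=\max_{\|c\|\le1}\|\mathcal F[(Wc)^i]\|_F,\qquad \alpha=\max_{0\le i\le m}\frac{a_i}{t^i}.$$
Then $\alpha\ge\|\mathcal F\|_F>0$ and
$$(1+\nu/t)^m\le e^{1/(4\kappa)}\le1+\frac1{2\kappa}\le\frac32. \tag{9}$$

Choose $i$ with $a_i=\alpha t^i$. By (8), some $l\in I$ has $\|\mathcal F[(Wc_l)^i]\|_F\ge\alpha t^i/\kappa$. Expanding in $z_l$ and using (9), we obtain
$$\|\mathcal F[y_l^i]\|_F\ge\frac{\alpha t^i}\kappa-\sum_{j=1}^i\binom ij\nu^ja_{i-j}\ge\alpha t^i\Big(\frac1\kappa-\big[(1+\nu/t)^i-1\big]\Big)\ge\frac{\alpha t^i}{2\kappa}. \tag{10}$$
In particular, $\mathcal F[y_l^i]\ne0$, and so $i<m$.

For $\|c\|\le1$, Lemma 1 gives $\|\mathcal F[(Wc_l)^{i-j},Wc]\|_F\le a_{i+1-j}$. Hence
$$\|\mathcal F[y_l^i,Wc]\|_F\le\sum_{j=0}^i\binom ij\nu^ja_{i+1-j}\le\frac32\alpha t^{i+1}.$$
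Dividing by (10) yields $\|QW\|\le3\kappa t=12m\kappa^2\nu$. □

For $k\notin A\cup\{1\}$, call a probe *usable for $(A,k)$* if it is spoiled neither by image 1, nor by image $k$, nor by more than $d$ images in $A$.

**Lemma 5** *Fix $A$, $b$ and $\Phi$, and assume condition (c) of Theorem 1. Outside an event of probability at most $6MLmdn\,\eta$, the following statements hold for every $k\notin A\cup\{1\}$ such that $\Phi$ is usable for $(A,k)$:*

*(i) the check accepts $Y_k\circ\tau_k$;*

*(ii) if $\Phi$ is $\mu$-full, then the check rejects $Y_k\circ(\tau_kb)$.*

*Proof* There are at most $2dMm$ candidates, and they depend only on the images in $A$. For a candidate $Q$, apply Assumption 1(b) to the linear form $c\mapsto\langle e,QW_jc\rangle$, where $e$ is a leading left singular vector of $QW_j$. A union bound gives
$$\|QW_jc_k\|\ge\gamma\|QW_j\|\quad\text{for all candidates }Q,\ 0\le j\le L,\ k\notin A, \tag{11}$$
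except with probability at most $2dMm(L+1)n\eta$. Adding the event of Lemma 3, the total is at most $6MLmdn\,\eta$. We work outside these events.

Let $Q$ be the candidate chosen in Step 2. For $l\in\{1,k\}$, put $\xi_{l,j}=\|Q\Phi(Y_l\circ(\tau_lb^j))\|$. Neither image spoils $\Phi$, and $\|Q\|\le1$. So (11) implies
$$\gamma\|QW_j\|-\nu\le\xi_{l,j}\le\|QW_j\|+\nu. \tag{12}$$
Consequently, for every $t\ge\nu$,
$$\min\{\xi_{1,j},\xi_{k,j}\}\le t\quad\Longrightarrow\quad\max\{\xi_{1,j},\xi_{k,j}\}\le3t/\gamma. \tag{13}$$

For $l\in I$, the pool contains $\Phi(Y_l\circ\tau_l)=W_0c_l+\Phi Z_l$. By Lemma 4, some candidate $Q'$ has $\|Q'\Phi Y_1\|\le12m\kappa^2\nu+\nu\le t_0$. The choice of $Q$ therefore gives $\xi_{1,0}\le t_0$.

(i) The index $j$ chosen in Step 3 satisfies $\xi_{1,j}\le t_j$, either because $j=0$ or by minimality. By (13), $\xi_{k,j}\le3t_j/\gamma$, so the check accepts $Y_k\circ\tau_k$.

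(ii) Since $\|Q\|_F=1$ and $\Phi$ is $\mu$-full, some $i\le L$ has $\|QW_i\|_F\ge\mu$. Hence $\|QW_i\|\ge\mu/\sqrt r$. By (12) and (7),
$$\xi_{1,i}\ge\gamma\mu/\sqrt r-\nu>t_L\ge t_i .$$
Thus $i\ge1$, and Step 3 finds an index $j$ with $\xi_{1,j+1}>t_{j+1}$. If the check accepted $Y_k\circ(\tau_kb)$, we would have $\xi_{k,j+1}\le3t_j/\gamma$. Then (13) would give $\xi_{1,j+1}\le9t_j/\gamma^2=t_{j+1}$, a contradiction. □

*Proof of Theorem 1*

**Step 1: The exceptional event.** Algorithm 2 calls Algorithm 1 at most $2M^2P$ times. With probability at least $1-12M^3PLmdn\,\eta$, the conclusions of Lemma 5 hold for all calls. Fix $k\ge2$ and the set $A$ used for it.

**Step 2: Most probes are usable.** Fix $b$. Images 1 and $k$ together spoil fewer than $\theta P/4$ probes. There are fewer than $2d\cdot\theta P/8$ pairs consisting of an image in $A$ and a probe that it spoils. So fewer than $\theta P/4$ probes are spoiled by more than $d$ images in $A$. In total, fewer than $\theta P/2$ probes are unusable.

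**Step 3: The true transformation.** By Lemma 5(i), only unusable probes can reject $Y_k\circ\tau_k$. Hence $N_k(\tau_k,b)<\theta P/2$ for every $b\in\mathbb B$.

**Step 4: A wrong transformation.** Let $\sigma\in\mathbb T\setminus\{\tau_k\}$ and $b=\tau_k^{-1}\sigma\in\mathbb B$. More than $\theta P/2$ probes for $b$ are both usable and $\mu$-full. By Lemma 5(ii), $N_k(\sigma,b)>\theta P/2$. Therefore $\hat\tau_k=\tau_k$. The costs were computed in Sect. 4.3. □

## 5 Discussions

### 5.1 Sharpness of the Error Rate

The rate $1/(16s)$ for $\theta=1$ in Example 2 is optimal up to the constant. Take periodic signals whose length is a multiple of $s$, and let $\mathbb T=\{0,1\}$. Let $U$ be any $r$-dimensional space of signals supported on the multiples of $s$ that contains the indicator of this set. Every Hankel matrix of the indicator is a permutation matrix, so $\theta=1$. Changing a fraction $1/s$ of the pixels can erase an image completely, and its shift is then undetermined.

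### 5.2 Limitations

The results establish polynomial complexity, but the exponents and batch sizes are large, and we make no claim about practical speed. With $\gamma$ as in Remark 1, the noise level (4) is exponentially small in $m+L$. It does not reach the high noise regime of [13].

The group action must be exact, so interpolation error is covered only to the extent that it fits within (4). Theorems 2 and 3 are proved without errors or noise. Finally, Theorem 4(ii) is conditional on LWE and concerns spread exactly $r+1$.

## 6 Conclusions and Future Work

Low rank image alignment can be solved exactly, without initialization and in polynomial time, for every dictionary whose spread exceeds its rank by a polynomial factor. A constant factor gives quasi-polynomial time, and a local form of the condition gives robustness to adversarial errors. At the smallest spread that makes the alignment unique, the problem is as hard as LWE.

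Two questions remain open. The first is whether spread $(1+\varepsilon)r$ already allows polynomial time. The second is whether inverse polynomial noise can be tolerated throughout the polynomial time regime. That would be a step toward using the method as a certified initialization for Gauss–Newton solvers such as the one in [21].

## A Appendix: Proof of Theorem 2

*Proof* The algorithm works in rounds, each with a fresh training set that excludes image 1. Before each round, we know a subgroup $K$ that contains the current $\tau_k$ of every image not yet used for training. Initially $K=G$, and we stop when $K$ is trivial.

In one round, run Steps 1 and 2 of Algorithm 1 with $\mathbb T=K$, $s=\lceil r\min\{|K|,r\}^\varepsilon\rceil$ and a fresh Gaussian probe $\Phi$. Almost surely, for every candidate $Q$, every $g\in G$ and every $k$ outside the training set,
$$Q\Phi(Dc_k\circ g)=0\iff Q\Phi(U\circ g)=\{0\}. \tag{14}$$
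Indeed, $K$ and the transformations already applied to the training images take finitely many values. For each fixed value, the candidates are independent of $c_k$, which has a density.

By Lemmas 3 and 4 and Remark 2, almost surely some candidate annihilates $\Phi U$. So the selected $Q$ annihilates $\Phi Y_1$, and by (14) it annihilates $\Phi U$. By (5), $\Phi$ almost surely maps $\sum_{g\in K}U\circ g$ onto $\mathbb R^s$. Since $Q\ne0$, the set
$$S=\{g\in K:Q\Phi(U\circ g)=\{0\}\}$$
contains the identity and is a proper subset of $K$.

For each remaining image, compute $S_k=\{g\in K:Q\Phi(Y_k\circ g)=0\}$. By (14), $S_k=\tau_kS$, and in particular $S_1=S$. Choose $\sigma_k\in K$ with $\sigma_kS_1=S_k$, taking $\sigma_1=\mathrm{id}$, and replace $Y_k$ by $Y_k\circ\sigma_k$. The new transformation $\sigma_k^{-1}\tau_k$ lies in the computable subgroup
$$K'=\{g\in K:gS=S\}.$$
As $K'\subseteq S\ne K$, we have $|K'|\le|K|/2$. After at most $\log_2|G|$ rounds, all unused images are aligned with image 1. A second run, with training sets disjoint from those of the first, aligns the others.

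In each round $|K|\ge2$ and $\omega-1\le\log r/(\varepsilon\log\min\{|K|,r\})$. Hence
$$(2|K|)^{\omega-1}\le|K|^{2(\omega-1)}\le\max\{|K|,r\}^{2/\varepsilon}.$$
Lemma 2 now gives the stated batch size and cost. □

## B Appendix: Proof of Theorem 3

*Proof* **Step 1: Parameters.** Let $m$ be the least integer with $R_m>2(m\delta+1)^p$, and put $M=(m\delta+1)^p$. Since $s-r\ge p+1$,
$$R_j=\prod_{i=r}^{s-1}(1+j/i)\ge(j/s)^{p+1}.$$
So $m$ exists and $m\le2s^{p+1}(2\delta)^p+1$. Moreover, $R_{m-1}\le2M<R_m$, so this $m$ agrees with (2). By Lemma 2, both $d$ and $\binom{s+m-1}{m}$ are at most $(s\delta)^{O(\omega)}$ for fixed $p$.

**Step 2: A small subspace containing a transform of $U$.** Set aside $d$ training images and one further image $Y_a$, none of them image 1. Put $U_a=U\circ\tau_a^{-1}$. For a Gaussian probe $\Phi$, require that $\mathcal F[(\Phi(Y_l\circ g))^m]$ be the zero polynomial in $g$ for each training image. These are at most $dM$ linear equations, so there is a solution $\mathcal F\ne0$.

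Let $W$ be the matrix of $c\mapsto\Phi(Dc\circ\tau_a^{-1})$. The form $\mathcal F[(Wc)^m]$ vanishes at the $d$ training coefficients. Almost surely no nonzero form of degree $m$ does so, and therefore it is zero.

Let $i<m$ be the largest index for which $\mathcal F[(Wc)^i]$ is not identically zero. Since $c_a$ is independent of $(\mathcal F,W)$, this is almost surely the largest index with $\mathcal F[(\Phi Y_a)^i]\ne0$, so it can be computed. Polarizing the identity $\mathcal F[(Wc)^{i+1}]=0$ gives $\mathcal F[(Wc_a)^i,Wc]=0$ for all $c$. Thus $Q=Q(\Phi Y_a,i)$ is nonzero and annihilates $\Phi U_a$.

Start with $H=\mathbb R^N$. While $\dim H\ge s$, draw a fresh $\Phi$, compute $Q$, and replace $H$ by $H\cap\ker(Q\Phi)$. Almost surely $\Phi H=\mathbb R^s$, so each replacement lowers the dimension. After at most $N$ replacements, $U_a\subseteq H$ and $\dim H<s$.

**Step 3: The transforms that lie in $H$.** Define
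$$S=\{g:U\circ g\subseteq H\},\qquad S'=\{g:\dim((U\circ g+H)/H)\le p\}.$$
Then $\tau_a^{-1}\in S\subseteq S'$. The transforms of $U$ by $\ell$ elements of $S'$ span a space of dimension less than $s+\ell p$. So (6) gives $|S'|<\ell$.

Consider the semialgebraic set of pairs $(g,c)$ with $g\in G\setminus S'$ and $Dc\circ g\in H$. Its fibers over $g$ have dimension at most $r-p-1$. Its projection to $\mathbb R^r$ therefore has dimension at most $r-1$ and measure zero. For each of the finitely many $g\in S'\setminus S$, the vectors $c$ with $Dc\circ g\in H$ form a proper subspace. Hence, almost surely, every image that was not set aside satisfies
$$\{g:Y_k\circ g\in H\}=\tau_kS .$$

**Step 4: Matching.** For each such image, find $\sigma_k\in G$ with
$$\forall g\in G:\qquad Y_1\circ g\in H\iff(Y_k\circ\sigma_k)\circ g\in H .$$
This formula has $2p$ real variables. Quantifier elimination and the computation of a sample point take polynomially many operations when the number of variables is fixed [3]. The formula says that $\sigma_kS=\tau_kS$, so it has a solution, and $\sigma_k^{-1}\tau_k$ lies in the subgroup $\{g:gS=S\}$. This subgroup acts freely on $S$, so its order is less than $\ell$. A second run, with other images set aside, handles the remaining indices. □

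## C Appendix: Proof of Theorem 4

*Proof* (i) We may assume $nM^4\eta\le1$. Put $\mathbb B_0=\mathbb B\cup\{\mathrm{id}\}$, so that $|\mathbb B_0|\le M^2$. Any alignment has the form $Y_k\circ\sigma_k=Dc_k\circ b_k$, with $b_k\in\mathbb B_0$ and $b_1=\mathrm{id}$. If its span $U'$ has dimension at most $r$, then $U'$ is spanned by $r$ of these vectors. There are at most $(nM^2)^r$ choices of their indices and transformations.

Fix one choice and condition on these $r$ images. Suppose that $U'$ contains no $U\circ b$ with $b\in\mathbb B_0$. Then each other index $k$ has $Dc_k\circ b\in U'$ for some $b\in\mathbb B_0$ with probability at most $M^2\eta$, independently. So, except with probability
$$(nM^2)^r(M^2\eta)^{n-r}\le(nM^4\eta)^r\le nM^4\eta,$$
every such alignment has $U'=U\circ b'$ for some $b'\in\mathbb B_0$.

Except with a further probability $nM^4\eta$, the relation $Dc_k\circ b\in U\circ b'$ with $b,b'\in\mathbb B_0$ holds only when $U\circ b=U\circ b'$. Taking $k=1$ gives $U'=U$. Then $U\circ b_k=U$ for every $k$. Since $\operatorname{spr}(U)>r$, this forces $b_k=\mathrm{id}$.

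(ii) Suppose that such an algorithm exists. Given $\lambda$, set $r=\lambda+1$ and
$$\mathbb T=\{(e,j)\in\mathbb Z^2:|e|\le\lambda,\ |j|\le\lambda^2+1\}.$$
Let $n=\lceil(rM)^C\rceil$, and let $q$ be the least prime above $2Mrn^C$. Both are polynomially bounded in $\lambda$, and $q\ge\lambda^2$.

For $(\alpha,v,u)\in\mathbb R\times\mathbb R^\lambda\times\mathbb R$, define an image on $\mathbb Z^2$ with $\lambda+1$ channels by
$$Y_{\alpha,v,u}(z_1,z_2)=\big(v,\ u+\alpha(z_1-qz_2)\big).$$
These images form a space $\mathbb V$ of dimension $r+1$. Translation by $(e,j)$ fixes $\alpha$ and $v$, and replaces $u$ by $u+\alpha(e-qj)$. For a secret $w$ with $\|w\|_\infty\le\lambda$, let
$$U=\{Y_{\alpha,v,u}:u=\langle w,v\rangle\}.$$
Then $\dim U=r$. Every $(e,j)\in\mathbb B$ is nonzero and has $|e|\le2\lambda<q$, so $e-qj\ne0$. No misalignment preserves $U$, and hence $\operatorname{spr}(U)=r+1$.

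Given LWE samples $(v_k,u_k)$ with $0\le u_k<q$, put $Y_k=Y_{1,v_k,u_k}$. Over the integers,
$$u_k=\langle w,v_k\rangle+e_k-qj_k,\qquad q|j_k|\le\lambda^2(q-1)+\lambda+q-1\le q(\lambda^2+1).$$
Thus $\tau_k=(-e_k,-j_k)\in\mathbb T$ and $Y_k\circ\tau_k\in U$. With a suitable scaling of $D$, the coefficient vector is $c_k=(1,v_k)/(q\sqrt r)$, which lies in the unit ball.

Conditionally on $w$, the pairs $(c_k,\tau_k)$ are independent. For $s=r+1$, (2) gives $m\le2Mr$. By the Schwartz–Zippel lemma, a nonzero form of degree at most $m$ vanishes at $c_k$ with probability at most $m/q<n^{-C}$. By Remark 2, Assumption 1 holds with $\eta=n^{-C}$.

To normalize the first image, guess $\tau_1$ uniformly from $\mathbb T$ and apply the guess to $Y_1$. The guess is correct with probability $1/M$, independently of the samples. In that case the batch is an instance of the stated class, and the algorithm returns all $\tau_k$ with probability at least $1/2$. These reveal the integers $\langle w,v_k\rangle$. The vectors $v_k$ span $\mathbb R^\lambda$ except with probability at most $\lambda/q\le1/4$, and then linear algebra gives $w$. We find the secret in polynomial time with probability at least $1/(4M)$, which contradicts Assumption 2. □
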